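# Outlier Privacy for Overlapping Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lui and Pass showed how to release a histogram while giving $\epsilon(j)$-differential privacy protection to every individual whose bin has at most $j$ members. We determine how far this extends to $m\ge2$ histograms of the same individuals, measuring error on data sets whose non-empty bins all have at least $K$ members. Under the original definition, once there are enough bins, the error is $\Omega(1/\epsilon(1))$ however large $K$ is (for $0<\epsilon(1)\le1$). We therefore study a weaker, composable requirement, in which an individual's privacy parameter is set by the smallest of her $m$ bins. For every finite nondecreasing $\epsilon(\cdot)$ with $\epsilon(K+1)\le 1$, and for $\delta=0$, the optimal error per non-empty bin, as the number of bins grows, is
$$\Theta\left(\sup_{j>K/m}\ \frac{mj-K}{\epsilon(1)+\cdots+\epsilon(j)}\right).$$
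For the two-level function of $(k,\epsilon)$-simple outlier differential privacy, this is $\Theta(\max\{m,mk-K\}/\epsilon)$. Thus the error can be as large as under group privacy on data sets with no small bin at all, and it falls to that of ordinary differential privacy at $K=mk$. We also give a conversion from pure differential privacy to the weaker requirement, whose parameter is asymptotically optimal when small, and we show that a large enough $\delta$ removes the threshold at $mk$.

## 1 Introduction

A statistical agency rarely publishes only one table. The same people are counted by residence, by occupation, by diagnosis, and so on, and the members of small categories often need the most protection. Differential privacy [DMNS06] assigns one privacy parameter to everybody. *Outlier privacy*, due to Lui and Pass [LP15], assigns the parameter $\epsilon(j)$ to an individual who is interchangeable, from the algorithm's point of view, with at most $j$ members of the data set. Its basic instance is $(k,\epsilon)$-*simple outlier differential privacy*, given by the *two-level function*
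$$\epsilon(j)=\epsilon/k\ \text{ for } j\le k,\qquad \epsilon(j)=\epsilon\ \text{ for } j>k.$$

For a single histogram, the extra protection is cheap. The algorithms of [LP15] have error $O(1/\epsilon)$ on bins somewhat larger than $k$, whereas privacy for all groups of size $k$ costs error $\Omega(k/\epsilon)$. We ask how much of this saving survives when there are several histograms.

**Example 1** (Towns and Diagnoses)**.** A hospital publishes its number of patients from each town and its number of patients with each diagnosis. One village has at most $k$ patients. An outlier private algorithm for the first table hides these patients as a group. But if their diagnoses are common, a separate outlier private algorithm for the second table counts them with noise of scale only $1/\epsilon$. An observer who knows the other patients then learns roughly how many villagers have each disease. The hospital needs the *pair* of tables to protect everyone who is rare in *either* table.

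**Defining Joint Outlier Privacy.** One could apply the definition of [LP15] to the algorithm that releases both tables. Two patients are then interchangeable only if they share both a town and a diagnosis, so everyone may be an outlier even when all the published counts are huge. We show that this forces error $\Omega(k/\epsilon)$ in the two-level case (Proposition 4).

We therefore ask only for what Example 1 needs. An algorithm is $\epsilon(\cdot)$-*jointly outlier private* if each individual receives the parameter $\epsilon(j)$, where $j$ is the count of her smallest bin. This is an instance of the tailored differential privacy of [LP15]. It is closed under composition, and it is implied by the original definition for every algorithm that releases the histograms with bounded error.

**Cascades of Outliers.** With two histograms, deleting the members of a small bin can make another bin small. Take a sequence of bins that alternates between towns and diagnoses, with $k$ patients in each consecutive pair. Every inner bin has $2k$ members. Yet after the first $k$ patients are deleted, the next $k$ are outliers, and so on down the sequence. Protection promised to outliers thus spreads to people who are not outliers. Our results measure how far it spreads.

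### 1.1 Our Results

Let there be $m\ge2$ histograms. Call a data set $K$-*crowded* if each non-empty bin has at least $K$ members. For a finite nondecreasing $\epsilon(\cdot)$, let $F(j)=\epsilon(1)+\cdots+\epsilon(j)$, with $F(0)=0$ and linear interpolation between integers. Define
$$E=\sup_{j\in\mathbb N,\ j>K/m}\frac{mj-K}{F(j)},\qquad \Lambda=\frac{F(K/m)}{K/m}.\tag{1}$$

**The Optimal Error for Histograms.** If $E<\infty$, we give an $\epsilon(\cdot)$-jointly outlier private algorithm that, on $K$-crowded data, reports every non-empty bin with Laplace noise of scale at most $9E$. Conversely, if $\epsilon(K+1)\le1$, the best possible error is at least $E/256$ in the limit of many bins (Corollary 12). The lower bound holds even for bins whose own counts are arbitrarily large.

For the two-level function,
$$E=\frac{\max\{m,\ mk-K\}}{\epsilon}.$$
If $\epsilon\le 1$ and $K\le0.9mk$, the group private algorithm, which adds $Lap(mk/\epsilon)$ everywhere, is therefore optimal up to a constant. If $K\ge mk$, our algorithm adds exactly the $Lap(m/\epsilon)$ noise used for ordinary differential privacy. For the function $\epsilon(j)=j\epsilon_0$ considered in [LP15], and $K\ge m$, we get $E=\Theta(m^2/(K\epsilon_0))$. This is $m$ times the noise scale $m/\epsilon(K)$ that the individuals' own parameters suggest.

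**Converting Differentially Private Algorithms.** If $\Lambda>0$, every $\ln(1+\Lambda)$-differentially private algorithm can be made $\epsilon(\cdot)$-jointly outlier private without changing its behavior on $K$-crowded data (Theorem 6). No such conversion exists for any parameter above $\Lambda$, even if the output distribution may move by statistical distance $0.99$ (Theorem 14). The two bounds agree to within a factor $1+O(\Lambda)$.

**The Role of $\delta$.** The results above are for $\delta=0$. For the two-level function with $\epsilon\le1$ and $k<K\le0.9mk$, we also find where the lower bound ceases to hold. Suppose that there are enough bins and that $\epsilon(K-k)$ exceeds a large constant times $m+\ln(k/\epsilon)$. Then the optimal error falls from $\Omega(mk/\epsilon)$ to $O(m/\epsilon)$ at $\ln(1/\delta)=\Theta(\epsilon(K-k))$ (Theorem 10 and Corollary 13). A single histogram has no such transition: releasing $\max\{c,k\}+Lap(1/\epsilon)$ for each count $c$ already works with $\delta=0$.

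**Comparison to Related Work.** Lui and Pass [LP15] give upper bounds for one histogram and observe that their notion does not compose. Fitzsimons [Fit26], using the transformation mechanisms of [F+26], proves tight bounds for count-dependent privacy. His bins are disjoint and his parameters decrease with the count, so cascades do not arise. We know of no earlier tight bounds for outlier privacy with overlapping bins.

Randomized filtering before a private computation is the idea behind FriendlyCore [TCK+22]. Miranda-Pascual, Parra-Arnau and Strufe [MPS26] study record suppression and show that data-dependent suppression can destroy differential privacy. Dhulipala, Li and Liu [DLL23] compute the cores of a graph privately. These works aim at one uniform privacy parameter. Our filter must meet a different bound at every crowd size, and the bound may be zero.

Several of our tools are known. The filter is built from the dense subgraph decomposition of a hypergraph, whose monotonicity is classical [Fuj80, GGT89, Haj90]. The histogram algorithm is in the spirit of the flow-based Lipschitz extensions of [KNRS13, RS16], which limit the influence of high-degree vertices; we must limit that of low-degree ones. Theorem 10 uses propose-test-release [DL09]. The lower bounds end with a packing argument [HT10]. They use hypergraphs that peel from one end, as do those of Dietzfelbinger and Walzer [DW19] in hashing.

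**Some Remarks on Our Results.** Our histogram lower bounds hold under both definitions, but our algorithms satisfy only the joint one. The algorithms take $K$ as a parameter and are private on all inputs. The pure algorithms also have guarantees on inputs that are not $K$-crowded, in terms of the largest $K$-crowded subset.

**Possible Future Directions.** We do not know whether one algorithm can attain error $O(E)$ for all $K$ at once. The dependence on $\delta$ for general $\epsilon(\cdot)$ is also open.

## 2 Joint Outlier Privacy

Fix integers $m\ge2$ and $K,B\ge1$, and let $\kappa=K/m$. The data universe is $X=[B]^m$. A *bin* is a pair $v=(i,a)\in[m]\times[B]$, and we call $i$ its *attribute*. We write $v\in t$ if the record $t$ has $t_i=a$. A data set $D$ is a finite multiset of records, whose copies we treat as separate elements. Let $c_v(D)$ be the count of bin $v$, and let
$$\mathrm{crowd}(t,D)=\min_{v\in t}c_v(D).$$
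A union of $j$-crowded subsets of $D$ is $j$-crowded, so there is a largest one, denoted $\mathrm{core}_j(D)$.

We write $Z\approx_{\epsilon,\delta}Z'$ if $\Pr[Z\in Y]\le e^\epsilon\Pr[Z'\in Y]+\delta$ for all events $Y$, and likewise with $Z$ and $Z'$ exchanged. Differential privacy refers to adding or removing one record. We omit $\delta$ when it is $0$. The distribution $Lap(b)$ has density $e^{-|x|/b}/(2b)$, and $x_+=\max\{x,0\}$.

Throughout, $\epsilon(\cdot)$ is nondecreasing, takes values in $[0,\infty)$, and is not identically zero. We set $\epsilon(0)=0$. The quantities $F,E,\Lambda$ are as in (1), with $E=\infty$ if a denominator vanishes.

**Definition 1** (Outlier privacy [LP15])**.** Records $t,t'$ are $\mathcal M$-*equivalent* if replacing a copy of $t$ by $t'$ never changes the output distribution of $\mathcal M$. The algorithm $\mathcal M$ is $(\epsilon(\cdot),\delta)$-*outlier private* if $\mathcal M(D)\approx_{\epsilon(j),\delta}\mathcal M(D\setminus\{t\})$ whenever $t\in D$ is $\mathcal M$-equivalent to at most $j$ records of $D$.

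**Definition 2** (Joint outlier privacy)**.** An algorithm $\mathcal M$ is $(\epsilon(\cdot),\delta)$-*jointly outlier private* if, for all $D$ and all $t\in D$,
$$\mathcal M(D)\approx_{\epsilon(\mathrm{crowd}(t,D)),\,\delta}\mathcal M(D\setminus\{t\}).$$

The parameter in Definition 2 does not depend on $\mathcal M$. Hence the usual composition argument applies to each pair $(t,D)$, and the parameters add.

**Definition 3** (Error)**.** An algorithm that outputs a number for each bin has *error $\alpha$* if, for every $K$-crowded $D$ and every non-empty bin $v$,
$$\Pr\big[\,|\mathcal M(D)_v-c_v(D)|\le\alpha\,\big]\ge7/8.$$

For the two-level function, $(mj-K)/F(j)$ increases with $j$ for $j\le k$. For $j\ge k$ it equals $\frac m\epsilon+\frac{mk-K-m}{\epsilon(j-k+1)}$. This gives the value of $E$ stated in the introduction.

**Relationship to the Original Definition.** Definition 1 is the stronger requirement, and under it crowded data does not avoid the cost of $\epsilon(1)$.

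**Proposition 4.** *Let $\mathcal M$ be $(\epsilon(\cdot),\delta)$-outlier private with error $\alpha<\infty$. Then $\mathcal M$ is $(\epsilon(\cdot),\delta)$-jointly outlier private. Moreover, $\alpha\ge L/2$ for every positive integer $L\le B-K$ with $L\epsilon(1)\le1$ and $L\delta\le1/8$.*

*Proof.* Suppose $t\ne t'$ are equivalent, and take an integer $n>2\alpha$. Consider the two data sets in which $(t,t')$ have multiplicities $(K+n,K)$ and $(K,K+n)$. Both are $K$-crowded and give the same output distribution, but the count of some non-empty bin differs by $n$. This is impossible. So a record is equivalent only to its own copies, of which $D$ has at most $\mathrm{crowd}(t,D)$. The first claim follows.

Now let $D$ contain each element of $X$ once, and obtain $D'$ by deleting $L$ records from one bin. Both data sets are $K$-crowded, and each deletion has parameters $(\epsilon(1),\delta)$. If $\alpha<L/2$, the event that this bin is answered accurately for $D$ gives $7/8\le e\,(1/8+L\delta)\le e/4$, which is false. □

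### 2.1 Achieving Joint Outlier Privacy from Differential Privacy

Running a differentially private algorithm on $\mathrm{core}_K(D)$ does not work, because one deletion can make the whole core disappear. We first construct a stable substitute for the core.

**Lemma 5.** *There are weights $w_D(t)\in[0,\Lambda]$, equal to $0$ for $t\notin D$, with the following properties.*

1. *If $D'\subseteq D$, then $w_{D'}\le w_D$.*
2. *If $t\in\mathrm{core}_K(D)$, then $w_D(t)=\Lambda$.*
3. *If $t\in D$, then $\|w_D-w_{D\setminus\{t\}}\|_1\le\epsilon(\mathrm{crowd}(t,D))$.*

*Proof.* Let $\beta(H)$ be the number of non-empty bins of $H$. For an integer $0\le k<\kappa$ and a real $\theta\in[k/\kappa,1]$, put
$$f_{k,\theta}(H)=\theta|H|-k\beta(H),\qquad V_{k,\theta}(D)=\max_{H\subseteq D}f_{k,\theta}(H).$$
Since $\beta$ is submodular, $f=f_{k,\theta}$ satisfies
$$f(H\cup H')\ge f(H)+f(H')-f(H\cap H').$$
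Suppose $H$ is a maximizer within $D$, and $H'$ is a maximizer within $D'\subseteq D$. Then $f(H')\ge f(H\cap H')$, so $H\cup H'$ is a maximizer within $D$. Consequently there is a largest maximizer $H_{k,\theta}(D)$, and it grows with $D$.

Let $a_k=\epsilon(k+1)-\epsilon(k)\ge0$, so that $F(x)=\sum_{k\ge0}a_k(x-k)_+$. Define
$$w_D(t)=\sum_{0\le k<\kappa}a_k\int_{k/\kappa}^1\mathbf 1[t\in H_{k,\theta}(D)]\,d\theta .$$
This is at most $\sum_{k<\kappa}a_k(1-k/\kappa)=\Lambda$, and property 1 holds.

For property 2, let $C=\mathrm{core}_K(D)$ and $H\subseteq C$. Each bin that meets $C$ but not $H$ contains at least $K$ records of $C\setminus H$. Hence $K(\beta(C)-\beta(H))\le m|C\setminus H|$, and
$$f_{k,\theta}(C)-f_{k,\theta}(H)\ge(\theta-k/\kappa)\,|C\setminus H|\ge0 .$$
So $C=H_{k,\theta}(C)\subseteq H_{k,\theta}(D)$ throughout the range of integration.

For property 3, note that $V_{k,\theta}(D)$ is a maximum of finitely many affine functions of $\theta$. Its derivative is $|H_{k,\theta}(D)|$ at all but finitely many points. Therefore
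$$\|w_D\|_1=\sum_{k<\kappa}a_k\big(V_{k,1}(D)-V_{k,k/\kappa}(D)\big).$$
Let $D'=D\setminus\{t\}$ and $c=\mathrm{crowd}(t,D)$. By property 1 and the inequality $V_{k,k/\kappa}(D)\ge V_{k,k/\kappa}(D')$,
$$\|w_D-w_{D'}\|_1=\|w_D\|_1-\|w_{D'}\|_1\le\sum_{k<\kappa}a_k\big(V_{k,1}(D)-V_{k,1}(D')\big).$$
Each difference on the right is at most $1$, as we see by deleting $t$ from a maximizer. If $k\ge c$, the difference is $0$. Indeed, from a maximizer containing $t$ we may delete all records in the smallest bin of $t$. This loses at most $c\le k$ records and empties a bin, so it does not decrease $f_{k,1}$. The sum is thus at most $\sum_{k<c}a_k=\epsilon(c)$. □

Maximizing $f_{k,\theta}$ is a minimum cut problem. The weights can therefore be computed in time polynomial in $|D|$, $m$ and $K$ by parametric maximum flow [GGT89].

**Example 2** (Filtering Before a Differentially Private Algorithm)**.** Suppose $\Lambda>0$, and let $\mathcal A$ be $\ln(1+\Lambda)$-differentially private. The algorithm $\mathcal M$ keeps each $t\in D$ independently with probability $w_D(t)/\Lambda$, and runs $\mathcal A$ on the records kept.

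**Theorem 6.** *The algorithm of Example 2 is $\epsilon(\cdot)$-jointly outlier private and always keeps $\mathrm{core}_K(D)$. In particular, it has the same output distribution as $\mathcal A$ on $K$-crowded data.*

*Proof.* Fix an output event, and let $P$ be its probability as a function of the retention probabilities. In any one retention probability $q$, we have $P=(1-q)P_0+qP_1$. The privacy of $\mathcal A$ gives
$$|P_1-P_0|\le\Lambda\min\{P_0,P_1\}\le\Lambda P.$$
Changing $q$ by $\Delta$ therefore multiplies $P$ by at most $e^{\Lambda|\Delta|}$. We pass between $w_D/\Lambda$ and $w_{D\setminus\{t\}}/\Lambda$ one coordinate at a time, in either direction, and apply property 3 of Lemma 5. The remaining claims follow from property 2. □

### 2.2 A Histogram Algorithm for General $\epsilon(\cdot)$

Theorem 6 does not give the best error for histograms. For the two-level function at $K=mk$, we still have $\Lambda=\epsilon/k$. To do better, we let small bins absorb the contributions of their members to the other bins.

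Let $\gamma_v\ge0$ be a *capacity* for each bin. An *allocation* for $D$ consists of numbers $y_{t,v}\ge0$, for $t\in D$ and $v\in t$, such that $\sum_{v\in t}y_{t,v}=m$ for each $t$. The *load* of $v$ is $\ell_v=\sum_t y_{t,v}$, and its *overflow* is $(\ell_v-\gamma_v)_+$.

Let $\Phi(D,\gamma)$ be the least possible total overflow. The allocations attaining it form a compact convex set, so exactly one of them minimizes $\sum y_{t,v}^2$. Call this allocation *canonical*, and let $g(D,\gamma)$ be its vector of overflows. It can be found by solving a linear program and then a convex quadratic program.

**Lemma 7.**

1. *For every bin $v$, we have $g_v(D,\gamma)\le(c_v(D)-\gamma_v)_+$. Equality holds for all $v$ if every non-empty bin has $c_v(D)\ge\gamma_v$.*
2. *If $D\subseteq D'$ and $\gamma\ge\gamma'$, then $g(D,\gamma)\le g(D',\gamma')$ in every coordinate.*

*Proof.* Let $y$ be canonical for $(D,\gamma)$. Suppose $g_v>0$ and $y_{t,v}>1$ for some $t$. Then $y_{t,u}<1$ for another $u\in t$. Moving a little mass from $y_{t,v}$ to $y_{t,u}$ does not raise the total overflow, and it lowers the sum of squares. This is a contradiction, so $g_v>0$ implies $\ell_v\le c_v(D)$. The inequality in part 1 follows.

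The total overflow is always at least the sum of $c_v(D)-\gamma_v$ over the non-empty bins. Together with the inequality, this gives the equality case.

For part 2, let $y'$ be canonical for $(D',\gamma')$, with loads $\ell'$ and overflows $g'$. Suppose $g_v>g'_v$. Then
$$\ell_v=\gamma_v+g_v>\gamma'_v+g'_v\ge\ell'_v.$$
Draw an arc from bin $a$ to bin $b$ if some $t\in D$ has $y_{t,a}>y'_{t,a}$ and $y_{t,b}<y'_{t,b}$. Let $Z$ be the set of bins reachable from $v$, including $v$. No record puts more mass on $Z$ under $y$ than under $y'$, since such a record would give an arc leaving $Z$. So $\sum_{a\in Z}\ell_a\le\sum_{a\in Z}\ell'_a$, and some $u\in Z$ has $\ell_u<\ell'_u$.

Take a simple path from $v$ to $u$, with a witnessing record for each arc. Move a small mass $\tau>0$ forward along every arc in $y$, and backward along every arc in $y'$. Only the loads of $v$ and $u$ change.

- At $v$, the overflow of $y$ falls by $\tau$, and that of $y'$ rises by at most $\tau$.
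- At $u$, if $\ell_u<\gamma_u$, neither overflow rises. Otherwise $\ell'_u>\ell_u\ge\gamma_u\ge\gamma'_u$, so the overflow of $y$ rises by $\tau$ and that of $y'$ falls by $\tau$.

The sum of the two total overflows has not increased, so both are still minimal. In each changed coordinate, $y$ and $y'$ have moved toward each other by the same amount. Their combined sum of squares has therefore strictly decreased, which contradicts the choice of $y$ and $y'$. □

**Example 3** (Jointly Outlier Private Histograms)**.** Let $0\le k<K$ be an integer with $\epsilon(k+1)>0$, and let $s=(mk-K)_+$. If $s=0$, set $\gamma_v(D)=K$ and $b=m/\epsilon(k+1)$. If $s>0$, require $\Lambda>0$ and set
$$W_v(D)=\sum_{t\in D:\,v\in t}\frac{w_D(t)}\Lambda,\qquad \gamma_v(D)=K+s\cdot\min\left\{1,\frac{(K-W_v(D))_+}{K-k}\right\},$$
$$b=\frac m{\epsilon(k+1)}+\frac{ms}{(K-k)\Lambda}.$$
Let $G_v(D)=K+g_v(D,\gamma(D))$. For each bin $v$, the algorithm outputs $G_v(D)+Lap(b)$, using independent noise.

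**Theorem 8.** *The algorithm of Example 3 is $\epsilon(\cdot)$-jointly outlier private. For every data set $D$ and every bin $v$,*
$$\max\{K,\,c_v(\mathrm{core}_K(D))\}\ \le\ G_v(D)\ \le\ \max\{K,\,c_v(D)\}.$$

*Proof.* By Lemma 5, the capacities do not increase when $D$ grows. By Lemma 7, $G$ is then nondecreasing in $D$.

The upper bound on $G_v$ follows from Lemma 7 and $\gamma_v\ge K$. For $C=\mathrm{core}_K(D)$, every non-empty bin of $C$ has $\gamma_v(C)=K$, because all weights in $C$ equal $\Lambda$. The equality case of Lemma 7 gives $G_v(C)=\max\{K,c_v(C)\}$, and monotonicity gives the lower bound.

Now let $D'=D\setminus\{t\}$ and $c=\mathrm{crowd}(t,D)$. Write $\gamma=\gamma(D)$ and $\gamma'=\gamma(D')$. By monotonicity,
$$\|G(D)-G(D')\|_1=\big[\Phi(D,\gamma)-\Phi(D',\gamma)\big]+\big[\Phi(D',\gamma)-\Phi(D',\gamma')\big].$$

The first bracket is at most $m$, the mass of $t$. If $c\le k$, it is $0$. To see this, let $v$ be the smallest bin of $t$. Since $c_v(D)\le k$, we have $\gamma_v=K+s\ge mk$. Extend an optimal allocation for $(D',\gamma)$ by placing all the mass of $t$ on $v$. The load of $v$ is then at most $mc\le\gamma_v$, so no overflow is added. In both cases the first bracket is at most $m\,\epsilon(c)/\epsilon(k+1)$.

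The second bracket is at most $\|\gamma-\gamma'\|_1$. This is $0$ if $s=0$. Otherwise, by Lemma 5, it is at most
$$\frac s{K-k}\,\|W(D)-W(D')\|_1\le\frac{s}{K-k}\cdot\frac{m\,\epsilon(c)}\Lambda .$$

Hence $\|G(D)-G(D')\|_1\le b\,\epsilon(c)$, and the two output densities are within a factor $e^{\epsilon(c)}$ of each other. □

**Analyzing the Accuracy of the Algorithm.** On $K$-crowded data, $G_v$ is the true count of each non-empty bin, so the error is $b\ln8$. For the two-level function with $K\ge mk$, its own threshold $k$ gives $b=m/\epsilon$. In general we choose $k$ as follows.

**Proposition 9.** *If $E<\infty$, some $k$ permitted in Example 3 gives $b\le9E$.*

*Proof.* Let $\lambda=m/E$, so that $F(j)\ge\lambda(j-\kappa)$ for every integer $j>\kappa$. It follows that only finitely many $j\ge1$ have $\epsilon(j)<\lambda/3$. Let $k$ be their number. Then $m/\epsilon(k+1)\le3E$. If $k\le\kappa$, then $s=0$ and we are done.

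If $k>\kappa$, then
$$\lambda(k-\kappa)\le F(k)\le F(\kappa)+\frac\lambda3(k-\kappa)\qquad\text{and}\qquad F(\kappa)\le\frac{\lambda\kappa}3 .$$
Thus $0<k-\kappa\le3F(\kappa)/(2\lambda)\le\kappa/2$. In particular, $\Lambda>0$ and $k\le3\kappa/2\le3K/4$. Finally,
$$\frac{ms}{(K-k)\Lambda}=m\cdot\frac K{K-k}\cdot\frac{k-\kappa}{F(\kappa)}\le m\cdot4\cdot\frac3{2\lambda}=6E.\qquad\square$$

### 2.3 A Histogram Algorithm with $\delta>0$

When $\delta>0$, the algorithm can test whether a cascade is about to occur.

**Example 4** (Testing the Stability of the Core)**.** Let $1\le k<K$ and $\epsilon>0$. Put $R=\lfloor(K-k-1)/2\rfloor$ and $\mu=k+1+R$. Let $U_j(D)$ be the set of non-empty bins of $\mathrm{core}_j(D)$, and let $r(D)$ be the largest $r\in\{0,\dots,R\}$ with $U_{\mu-r}(D)=U_{\mu+r}(D)$.

If $r(D)+Lap(2/\epsilon)>R/2$, the algorithm outputs the counts of $\mathrm{core}_\mu(D)$ with independent $Lap(2m/\epsilon)$ noise. Otherwise it outputs zeros.

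**Theorem 10.** *The algorithm of Example 4 is $(\epsilon(\cdot),\delta)$-jointly outlier private for the two-level function, with $\delta=\frac12e^{-\epsilon R/4}$. If $\epsilon R\ge9$, it has error $6m/\epsilon$.*

*Proof.* Let $D'=D\setminus\{t\}$. If $\mathrm{crowd}(t,D)\le k$, then $D$ and $D'$ have the same cores at all levels above $k$, so the output distributions are equal.

In general, deleting $t$ from a $(j+1)$-crowded set leaves a $j$-crowded set with the same non-empty bins, for $j\ge1$. Hence
$$U_{j+1}(D)\subseteq U_j(D')\subseteq U_j(D).$$
Suppose $r\ge1$ and one of the two sequences is constant on $[\mu-r,\mu+r]$. Then the other takes the same value on $[\mu-r+1,\mu+r-1]$. So $|r(D)-r(D')|\le1$, and the test is $\epsilon/2$-differentially private.

If $r(D)$ or $r(D')$ is positive, we also get $U_\mu(D)=U_\mu(D')$. The $\mu$-core consists of exactly those records whose bins all lie in $U_\mu$, so the two $\mu$-cores differ at most in $t$. Releasing their noisy counts costs a further $\epsilon/2$. If $r(D)=r(D')=0$, both runs output zeros with probability $1-\delta$.

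On $K$-crowded data, $r(D)=R$ and $\mathrm{core}_\mu(D)=D$. A bin is then off by more than $6m/\epsilon$ with probability at most $\delta+e^{-3}$, which is below $1/8$ when $\epsilon R\ge9$. □

## 3 Lower Bounds for Joint Outlier Privacy

We now state our main lower bound. By Proposition 4, it also applies under Definition 1.

**Theorem 11.** *Let $j>K/m$ be an integer, and put*
$$K'=\max\{K,j\},\qquad\sigma=mj-K',\qquad Q=m+F(K').$$
*Let $L$ be a positive integer with $32LF(j)\le\sigma$. Suppose that*
$$B\ge34Q(1+L/\sigma)+2\qquad\text{and}\qquad\delta\le\frac{e^{-2Q}}{4\,(K'+34QLj/\sigma)}.$$
*Then no $(\epsilon(\cdot),\delta)$-jointly outlier private algorithm has error less than $L/2$. For any $n_0\ge K$, this remains true if accuracy is required only for bins of count at least $n_0$.*

Before proving the theorem, we derive its two consequences. Let $\alpha^*(B)$ be the infimum of the errors of $\epsilon(\cdot)$-jointly outlier private algorithms. Restricting an algorithm to a smaller universe shows that $\alpha^*(B)$ is nondecreasing in $B$. Let $\alpha^*$ be its limit.

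**Corollary 12.** *We have $E/128-1/2\le\alpha^*\le19E$. If $\epsilon(K+1)\le1$, then $\alpha^*\ge E/256$.*

*Proof.* The upper bound follows from Theorem 8 and Proposition 9, as $9\ln8<19$.

For the lower bound, $m\ge2$ implies $\sigma\ge(mj-K)/2$. If $F(j)=0$, we may take $L$ arbitrarily large. Otherwise $L=\lfloor\sigma/(32F(j))\rfloor$ gives
$$\alpha^*\ge\frac{mj-K}{128F(j)}-\frac12,$$
and this inequality is trivial if $L=0$. Now take the supremum over $j$.

Finally, compare $K$ and $K+1$ copies of one record. Error below $1/2$ would imply $7/8\le e^{\epsilon(K+1)}/8$. So if $\epsilon(K+1)\le1$, then $\alpha^*\ge1/2$, and $2\alpha^*\ge\alpha^*+1/2\ge E/128$. □

**Corollary 13.** *Consider the two-level function with $\epsilon\le1$ and $k\le K\le mk-32\epsilon$. Let $Q=m+\epsilon(K-k+1)$. If $B\ge37Q/\epsilon$ and $\delta\le(\epsilon/k)e^{-4Q}$, then no $(\epsilon(\cdot),\delta)$-jointly outlier private algorithm has error less than $(mk-K)/(128\epsilon)$.*

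*Proof.* Apply Theorem 11 with $j=k$, $\sigma=mk-K$ and $L=\lfloor\sigma/(32\epsilon)\rfloor\ge\sigma/(64\epsilon)$. The condition on $B$ holds because $L/\sigma\le1/(32\epsilon)$ and $Q\ge2$. The condition on $\delta$ holds because $K+34QLk/\sigma\le3Qk/\epsilon$ and $12Q\le e^{2Q}$. □

Corollary 13 and Theorem 10 together give the transition in $\delta$ described in the introduction. Our second lower bound concerns the conversion of Theorem 6.

**Theorem 14.** *Let $\eta>\Lambda$ and $\xi>0$. For some $B$, there is an $\eta$-differentially private algorithm $\mathcal A$ with the following property. For every $\epsilon(\cdot)$-jointly outlier private $\mathcal M$, there is a $K$-crowded $D$ on which $\mathcal M(D)$ and $\mathcal A(D)$ have statistical distance at least $1-\xi$.*

Both theorems rest on a chain of full bins that can be deleted cheaply from one end.

**Lemma 15.** *Let $K'\ge1$ and $T\ge0$ be integers, and let $x\in[K'/m,K']$ be such that $mx$ is an integer. Put $N=K'+\lfloor Tx\rfloor$, and suppose $B\ge T+2$. One can fix $(T+1)K'$ of the $mN$ coordinates of a list of $N$ records so that the following hold.*

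1. *The fixed coordinates fill $T+1$ bins, called links, with $K'$ records each. Every record lies in a link.*
2. *Let $C$ be obtained by assigning the free coordinates to any bins other than the links, and let $D_0$ be any data set that avoids the links. Then every $(\epsilon(\cdot),\delta)$-jointly outlier private $\mathcal M$ and every event $Y$ satisfy*
$$\Pr[\mathcal M(D_0\uplus C)\in Y]\le e^{F(K')+TF(x)}\big(\Pr[\mathcal M(D_0)\in Y]+N\delta\big).$$

*Proof.* Number the records $1,\dots,N$. For $r=0,\dots,T$, let $p_r=K'+\lfloor rx\rfloor$. Choose a new bin $u_r$ of attribute $1+(r\bmod m)$, and put the records numbered in $(p_r-K',p_r]$ into it. Since $p_{r+m}-p_r=mx\ge K'$, no coordinate is assigned twice.

Set $p_{-1}=0$ and $d_r=p_r-p_{r-1}$. Then $d_0=K'$, and $d_r\in\{\lfloor x\rfloor,\lceil x\rceil\}$ for $r\ge1$. In particular $d_r\le K'$, so the block $(p_{r-1},p_r]$ lies in $u_r$. These blocks cover all the records.

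Now delete the records in increasing order. When record $p$ of block $r$ is about to be deleted, the count of $u_r$ is $p_r-p+1$. This deletion therefore has parameter at most $\epsilon(p_r-p+1)$, and the parameters of block $r$ sum to at most $F(d_r)$.

The function $F$ is nondecreasing and is affine on $[\lfloor x\rfloor,\lceil x\rceil]$. Since $d_1+\cdots+d_T\le Tx$, we get $\sum_{r\ge1}F(d_r)\le TF(x)$. Chaining the $N$ privacy inequalities proves the claim. □

*Proof of Theorem 11.* Let $h=\lceil32Q\rceil$ and $T=\lfloor(h+m)L/\sigma\rfloor$. Note that $h\ge64$ and $h+m\le34Q$. Apply Lemma 15 with $x=j$. Then $N\le K'+34QLj/\sigma$, and the exponent in the lemma satisfies
$$\Gamma:=F(K')+TF(j)\le F(K')+\frac{h+m}{32}\le Q+\frac h{32}\le\min\left\{\frac h{16},\ 2Q+\frac1{32}\right\}.\tag{2}$$

Since $\sigma\le(m-1)K'$, the number of free coordinates is
$$mN-(T+1)K'=T\sigma+(m-1)K'\ge(T+1)\sigma\ge(h+m)L.$$
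Within each attribute, split the free coordinates into groups of size $L$, leaving fewer than $L$ over. This yields at least $h$ groups. Keep exactly $h$ of them, and give group $a$ a new bin $v_a$ in its attribute. Also reserve one new *dummy* bin in each attribute. We have used at most $T+h+2\le B$ bins of any attribute.

For each $a$, let $D_0$ contain $n_0$ copies of the record that lies in $v_a$ and otherwise in dummy bins. Let $D_0$ also contain $n_0$ copies of the all-dummy record. For $z\in\{0,1\}^h$, complete the chain by sending group $a$ to $v_a$ when $z_a=1$, and sending every other free coordinate to its dummy bin. Let $D_z$ consist of this chain together with $D_0$. Then $D_z$ is $K$-crowded, and
$$c_{v_a}(D_z)=n_0+Lz_a.$$

Suppose $\mathcal M$ has error less than $L/2$. Decode bit $a$ from its output by comparing the answer for $v_a$ with $n_0+L/2$. Let $Y_z$ be the set of outputs whose decoding is within Hamming distance $h/4$ of $z$. On input $D_z$, the expected number of wrong bits is at most $h/8$. By Markov's inequality and Lemma 15,
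$$\frac12\le\Pr[\mathcal M(D_z)\in Y_z]\le e^\Gamma\big(\Pr[\mathcal M(D_0)\in Y_z]+N\delta\big).$$
By Hoeffding's inequality, any fixed output belongs to $Y_z$ for at most an $e^{-h/8}$ fraction of the strings $z$. Averaging over $z$ and using (2), we obtain
$$\frac12\le e^{\Gamma-h/8}+e^\Gamma N\delta\le e^{-4}+\frac{e^{1/32}}4<\frac13,$$
a contradiction. □

*Proof of Theorem 14.* Apply Lemma 15 with $K'=K$, $x=\kappa$ and $T$ large. Since $T\kappa\le N$, the exponent in the lemma is at most $F(K)+\Lambda N$.

Take $J=\lceil e^{(\eta+\Lambda)N/2}\rceil$ copies $C_1,\dots,C_J$ of the chain, with disjoint sets of links and with all free coordinates in dummy bins. Choose $B$ large enough to hold them. Let $D_0$ consist of $K$ all-dummy records. Each $D_a=D_0\uplus C_a$ is $K$-crowded, and no element of $X$ occurs in two chains.

Let $n_a(D)$ be the number of records of $D$ whose value occurs in $C_a$. Let $\mathcal A(D)$ output $a\in[J]$ with probability proportional to $e^{\eta n_a(D)}$. Adding a record multiplies each of these terms, and their sum, by a factor in $[1,e^\eta]$. So $\mathcal A$ is $\eta$-differentially private. Moreover, for every $a$,
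$$\Pr[\mathcal A(D_a)=a]\ge1-Je^{-\eta N}.$$

Given $\mathcal M$, choose $a$ with $\Pr[\mathcal M(D_0)=a]\le1/J$. Lemma 15 gives
$$\Pr[\mathcal M(D_a)=a]\le e^{F(K)+\Lambda N}/J.$$
Since $\eta>\Lambda$, the first bound tends to $1$ and the second to $0$ as $T\to\infty$. Neither depends on $\mathcal M$, so a large enough $T$ proves the theorem. □
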